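# Measuring Health Disparities at Equal Severity Without a Parametric Progression Model

Claude

*Autonomous unpublished manuscript*

## Abstract

It is hard to tell whether one group of patients receives less care than another at the same disease severity, because severity is latent and is measured noisily, only at visits. We show that disease progression allows this comparison to be made without recovering severity. We consider a scalar severity, Poisson visits, and a measurement law that is shared across groups but unknown. Our main assumption is that some readings rule out some severities, as under bounded noise, so that a positive fraction of records certify that the patient crossed a common severity window. When trajectories and response curves have Hölder smoothness $s\ge1$, we prove that the minimax error for the disparity in visit frequency is of exact order $n^{-(2s-1)/(4s+1)}$. The same holds for the disparity in a bounded variable that is conditionally independent of the readings. Trajectories may be nonlinear and non-monotone, and the expected number of visits per patient is bounded. The optimal estimator is a closed-form sum over pairs of visits. For linear trajectories and two well-separated kinds of reading, we estimate the visit disparity at rate $n^{-1/2}$ with no smoothness. If all patients cross the window, this extends to disparities in initial severity and progression rate. Without the crossing condition, no estimator improves on a power of $1/\log n$.

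**Data and Code Availability.** This paper is theoretical and uses no data or code.

## 1 Introduction

Many questions about equity compare people who have the same underlying need. In chronic disease, need is a latent severity that changes over time and is seen only through noisy measurements at visits. Groups differ in severity, and severity affects who visits. Matching patients on their measurements therefore does not match them on need.

Chiang et al. (2025) address this with a progression model in which groups can differ in initial severity, progression rate, and visit frequency at a given severity. They estimate that Black heart failure patients are seen about 10% less often than equally sick White patients. Their identifiability proof uses linear trajectories, Gaussian intercepts and slopes, linear Gaussian measurements, and a log-linear visit rate. They propose nonlinear trajectories and richer data modalities as future work.

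Behind this proposal is a basic question: can such a disparity be measured when none of these forms is trusted? Identifiability alone would not answer it. Nonparametric recovery of a latent variable is a deconvolution problem, and it can require a sample size exponential in a power of the desired precision.

We show that this recovery can be avoided. Take two kinds of reading, and plot the rate at which a patient produces the first against the rate at which they produce the second. As the patient passes through the severities where these readings occur, the plot traces a closed loop. Its area does not depend on where the patient started, how fast they progressed, or how often they improved along the way. Multiplying the visit rate by $e^\beta$ multiplies the area by $e^{2\beta}$. One patient has too few visits to reveal the loop, but its area can be estimated from pairs of visits, averaged over patients.

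Our results assume a scalar severity, Poisson visits, and shared readings that rule out some severities.

1. **The optimal rate for nonlinear progression.** Suppose that a positive fraction of records certify a crossing, and that trajectories and response curves are $s$-smooth. Then disparities at equal severity can be estimated with error $n^{-(2s-1)/(4s+1)}$ (Theorem 1), and no faster (Theorem 2).
2. **The parametric rate for linear progression.** With certified crossings and two separated kinds of reading, the visit disparity is estimable at rate $n^{-1/2}$. So are the other two disparities of Chiang et al., if every patient crosses (Theorem 3).
3. **The role of crossing.** If the crossing condition is dropped, the error is at least of order $(\log n)^{-(s+1)}$, even when the groups' severity distributions overlap well (Theorem 4).

## 2 Related Work

**Progression models and informative visits.** The closest work is Chiang et al. (2025), from which we take the visit disparity and the conditional independence structure. Other approaches assume that visits depend only on recorded history (Lin et al., 2004), or link visits and outcomes through shared random effects (Yang et al., 2026). Shahin et al. (2026) study limits on separating physiology from the care process. We know of no earlier minimax rate for a disparity at equal latent severity in a progression model.

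**Adjusting for latent variables.** Proxies can identify latent distributions and causal effects under completeness or related conditions (Hu and Schennach, 2008; Miao et al., 2018; Vollmer et al., 2026). Root-$n$ inference in that literature requires suitable solutions of integral equations (Cui et al., 2024), and regression on a mismeasured covariate can have logarithmic rates (Fan and Truong, 1993). We replace completeness by a support condition and solve no integral equation.

**Time warping and invariants.** Registration methods align well-sampled curves (Kneip and Gasser, 1992) or point processes with many points each (Panaretos and Zemel, 2016). The invariance of signed area under changes of time is classical (Chen, 1957), and Baryshnikov and Schlafly (2016) use it to analyze time series. Averaging invariants instead of aligning observations is also standard in multi-reference alignment (e.g., Hirn and Little, 2021). We use such invariants to remove latent confounding and prove that doing so is optimal.

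**Quadratic functionals.** Our upper bound follows the bias and variance analysis of Bickel and Ritov (1988), with a twicing kernel (Newey et al., 2004). Our lower bound uses two perturbations that oscillate together, an idea familiar from Robins et al. (2009). Here the oscillation has to be hidden from repeated measurements of the same patient.

## 3 Model

We observe $n$ independent patients from each of two groups $a\in\{0,1\}$ over the time interval $[0,1]$. A patient has a continuous real severity trajectory $(Z_t)$, drawn from an unknown law $P_a$. Given the trajectory, visits form a Poisson process with rate
$$
\lambda_a(Z_t)=e^{a\beta}\lambda(Z_t),
$$
where $\lambda$ is unknown. A visit at time $t$ records two things:

- Features $X$ in a standard Borel space, drawn from an unknown law $K(\cdot\mid Z_t)$ shared by the groups.
- A variable $Y\in[0,1]$, whose law depends on $(Z_t,a)$ and has mean $\mu_a(Z_t)$.

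Given the trajectory and visit times, all these draws are independent. The variable $Y$ might be a referral made without using $X$, or a reading from an instrument suspected of bias.

**Landmarks.** The analyst chooses disjoint sets $B_-$ and $B_+$ of clearly mild and clearly severe readings. The analyst also chooses two $[0,1]$-valued functions $u,v$ of the features, vanishing on $B_-\cup B_+$, which pick out intermediate readings. Their rates in group 0 are
$$
U(z)=\lambda(z)\int u(x)K(dx\mid z),\qquad V(z)=\lambda(z)\int v(x)K(dx\mid z).
$$

**Assumption 1.** There is an unknown window $(z_-,z_+)$ such that $K(B_-\mid z)=0$ for $z\ge z_-$, $K(B_+\mid z)=0$ for $z\le z_+$, and $U=V=0$ outside the window.

For example, let $X=f(Z_t)+\epsilon$, where $f$ is an unknown increasing bijection of $\mathbb R$ and $|\epsilon|\le\bar\epsilon$. The law of $\epsilon$ may depend on severity. Take $u,v$ supported in an interval $(x_{\rm lo},x_{\rm hi})$, with $B_-=\{x<x_{\rm lo}-2\bar\epsilon\}$ and $B_+=\{x>x_{\rm hi}+2\bar\epsilon\}$. For images, the same construction can be applied to any score with bounded error.

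Let $\sigma$ be the time of the first reading in $B_-$ and $\tau$ the time of the last reading in $B_+$. A record is *certified* if both exist and $\sigma<\tau$. We write $I$ for the indicator of this event. On it, $Z_\sigma<z_-$ and $Z_\tau>z_+$ almost surely. Fix a constant $L$.

**Assumption 2.** In each group, $p_a=\mathbb P_a(I=1)\ge1/L$.

**Capturing disparities.** The first disparity is $\beta$, the log ratio of visit rates at equal severity. The second compares $Y$ at equal severity:
$$
\Delta=\frac1G\int(\mu_1-\mu_0)\,w\,dz,\qquad w=\tfrac12(UV'-VU'),\qquad G=\int w\,dz .
$$
Here $G$ is the signed area of the loop $z\mapsto(U(z),V(z))$. If $\mu_1-\mu_0$ is constant on the window, $\Delta$ is that constant. If $v$ indicates worse disease than $u$, in the sense that $V/U$ is nondecreasing where $U>0$, then $w\ge0$. In that case $\Delta$ is a weighted average of severity-specific differences. The weights do not depend on $P_0$ or $P_1$.

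For $s\ge1$, the $C^s$ norm bounds the derivatives of orders $0,\dots,\lceil s\rceil-1$ and the Hölder constant of the last one, with exponent $s-\lceil s\rceil+1$.

**Assumption 3.** The functions $U,V,\mu_0,\mu_1$ and almost every trajectory have $C^s$ norm at most $L$. Also $\lambda\le L$, $|\beta|\le L$ and $G\ge1/L$.

We write $\mathcal M_s(L)$ for the class of models satisfying Assumptions 1–3.

**Model discussion.** The laws $P_0$ and $P_1$ need not be related, and $K(\cdot\mid z)$ need not determine $z$. As in Chiang et al., severity is scalar and an individual visit does not alter the trajectory or the later visit rate. Assumption 1 is additional, and Gaussian noise satisfies it only approximately. Theorem 1 bounds the cost of that approximation.

## 4 Theoretical analysis

We state the results and the main ideas here. Complete proofs are in Appendices A–D.

### 4.1 Estimation under nonlinear progression

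Fix a smooth, even, compactly supported function $\phi$ with integral 1 and vanishing moments of orders $1,\dots,\lceil s\rceil$. Put $\psi=2\phi-\phi*\phi$ and $k_h(t)=h^{-2}\psi'(t/h)$. For a certified record with visits $(t_i,X_i,Y_i)$, define
$$
S=\sum_{i\ne j}u(X_i)v(X_j)\,k_h(t_i-t_j),\qquad
S^Y=\sum_{i\ne j}\frac{Y_i+Y_j}{2}\,u(X_i)v(X_j)\,k_h(t_i-t_j),
$$
where both sums run over visits in $(\sigma,\tau)$. For other records, set $S=S^Y=0$. With bars denoting group averages, let
$$
\hat\beta=\frac12\log\frac{\bar S_1/\bar I_1}{\bar S_0/\bar I_0},\qquad
\hat\Delta=\frac{\bar S^Y_1}{\bar S_1}-\frac{\bar S^Y_0}{\bar S_0}.
$$
To keep these defined, each average is first clipped to a fixed interval depending only on $L$ (Appendix A).

**Theorem 1.** *Let $s\ge1$ and $h=n^{-1/(4s+1)}$. For every model in $\mathcal M_s(L)$,*
$$
\mathbb E|\hat\beta-\beta|+\mathbb E|\hat\Delta-\Delta|\le C\,n^{-(2s-1)/(4s+1)} .
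$$
*More generally, suppose that features in group $a$ are instead drawn from a law $\tilde K_a(\cdot\mid z)$ within total variation distance $\eta$ of $K(\cdot\mid z)$ for every $z$. Then for all $h\in(0,1]$, the error is at most*
$$
C\big\{h^{2s-1}+(nh^3)^{-1/2}+\eta/h\big\}.
$$
*The constant $C$ depends only on $s$, $L$ and $\phi$.*

The proof shows that $S$ has conditional mean $e^{2a\beta}G+O(h^{2s-1})$ for *every* certified trajectory. Certification favors patients who progress far and visit often, and it does so differently in each group. This selection does no harm, because all selected patients in a group have the same area.

For Gaussian noise, $\eta$ is the probability that the noise exceeds $\bar\epsilon$. Choosing $h$ accordingly adds $O(\eta^{1-1/(2s)})$ to the error. This term does not vanish with $n$.

### 4.2 Optimality

Call the landmarks *nondegenerate* if $B_-$ and $B_+$ are nonempty, $u$ and $v$ are linearly independent, and $u=v=0$ at some point outside $B_-\cup B_+$.

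**Theorem 2.** *Fix nondegenerate landmarks and $s\ge1$. For all sufficiently large $L$, there is $c>0$ such that for all $n$,*
$$
\inf_{\tilde\beta}\ \sup_{\mathcal M_s(L)}\mathbb E|\tilde\beta-\beta|\ \ge\ c\,n^{-(2s-1)/(4s+1)},
$$
*where the infimum is over all estimators. The same holds for $\Delta$. Both bounds remain valid if $K,P_0,P_1$ are revealed to the estimator, all trajectories increase, and $\lambda$ increases over the severities attained.*

To prove this, we add a ripple of frequency $\omega$ and height $\omega^{-s}$ to the visit rate. One group slows slightly at its crests, and the other at its troughs. This imitates a disparity of order $\omega^{1-2s}$ where there is none. Because patients' speeds vary, the ripple shows mainly in pairs of visits about $1/\omega$ apart. Detecting it then takes about $\omega^{4s+1}$ patients.

### 4.3 The parametric rate under linear progression

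Suppose that $Z_t=Z_0+Rt$, with $Z_0$ and $R$ arbitrarily dependent. The measure $dt\,dt'/(t'-t)^2$ is unchanged by shifting and rescaling time, and this gives an exact invariant. Define
$$
(T,\ T^R,\ T^0)=I\sum_{i\ne j}\frac{u(X_i)v(X_j)}{(t_j-t_i)^2}\left(1,\ \frac1{t_j-t_i},\ \frac{-t_i}{t_j-t_i}\right).
$$

**Theorem 3.** *Let trajectories be linear with $\mathbb E_aR^4<\infty$, let $\lambda$ be locally bounded, and let Assumption 1 hold. Suppose that $\int U>0$ and $\int V>0$, and that for some $\delta>0$, $U(z)V(z')>0$ implies $z'-z\ge\delta$.*

*(a) Under Assumption 2, $\frac12\log\{(\bar T_1/\bar I_1)/(\bar T_0/\bar I_0)\}$ is a $\sqrt n$-consistent, asymptotically normal estimator of $\beta$.*

*(b) Suppose instead that $Z_0<z_-$ and $Z_0+R>z_+$ almost surely, and set $I\equiv1$. Then the conclusion of (a) holds. Moreover, with $\hat r_a=\bar T^R_a/\bar T_a$ and $\hat z_a=\bar T^0_a/\bar T_a$, the statistics $\hat r_1/\hat r_0$ and $(\hat z_1-\hat z_0)/\hat r_0$ are $\sqrt n$-consistent and asymptotically normal for*
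$$
\frac{\mathbb E_1R}{\mathbb E_0R}\qquad\text{and}\qquad\frac{\mathbb E_1Z_0-\mathbb E_0Z_0}{\mathbb E_0R}.
$$

The last quantity expresses the disparity in initial severity as a delay, which is how Chiang et al. interpret it. The estimators have no bandwidth, and neither $K$ nor $\lambda$ needs to be continuous.

### 4.4 What happens without crossings

**Theorem 4.** *Fix nondegenerate landmarks, $s\ge1$ and a sufficiently large $L$. Over models satisfying only Assumptions 1 and 3, the minimax expected absolute error for each of $\beta$ and $\Delta$ is at least $c(\log n)^{-(s+1)}$ for $n\ge2$. This holds even if $K$ is known, trajectories are constant, and $1/e\le dP_1/dP_0\le e$.*

Bounded noise, smoothness and overlap are therefore not enough for a polynomial rate. In the proof, each patient stays at one point of a fine ripple in $\lambda$. A crossing patient must pass through the whole ripple.

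## 5 Discussion

A disparity at equal severity can be measured without estimating anyone's severity. In our model, it is enough that some patients in each group are known to have crossed the same range of disease. This condition changes the attainable error from logarithmic to polynomial, and Theorems 1 and 2 give the exact exponent.

Several questions remain. We have not determined the optimal rate when patients progress but the noise is Gaussian with fixed variance. The area identity uses scalar severity and need not hold in higher dimensions. Finally, the estimator of Theorem 1 relies on closely spaced visits, where scheduled follow-up and treatment changes may violate the model. We have not evaluated it on clinical records.

## Appendix A. Proof of Theorem 1

We use two standard consequences of the Mecke formula (Last and Penrose, 2017). Let $\{o_i\}$ be a Poisson process with finite intensity measure $\nu$, and let $Q\in L^2(\nu^2)$ be symmetric. Then
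$$
\mathbb E\sum_{i\ne j}Q(o_i,o_j)=\iint Q\,d\nu^2,\qquad
\operatorname{Var}\sum_{i\ne j}Q(o_i,o_j)=4\int\Big(\int Q\,d\nu\Big)^2d\nu+2\iint Q^2\,d\nu^2. \tag{1}
$$
Other kernels are first symmetrized.

**Lemma 5 (path independence).** *Let $F_1,F_2$ be Lipschitz and vanish outside the window. If $Z$ is Lipschitz, $Z_\sigma<z_-$ and $Z_\tau>z_+$, then*
$$
\int_\sigma^\tau F_1(Z_t)\,\frac{d}{dt}F_2(Z_t)\,dt=\int F_1F_2'\,dz .
$$

*Proof.* Put $\Phi(z)=\int_{-\infty}^zF_1F_2'$. Then
$$
\big|\Phi(z')-\Phi(z)-F_1(z)\{F_2(z')-F_2(z)\}\big|\le C|z'-z|^2 .
$$
Sum this along a partition of $[\sigma,\tau]$ and let the mesh tend to zero. The sum of squared increments of $Z$ tends to zero. The integral therefore equals $\Phi(Z_\tau)-\Phi(Z_\sigma)=\int F_1F_2'$. ∎

**Lemma 6 (smoothing bias).** *If $f,g$ are supported in $[0,1]$ and have bounded $C^s(\mathbb R)$ norms, then for $h\le1$,*
$$
\Big|\int f\,(k_h*g)-\int fg'\Big|\le Ch^{2s-1},\qquad \|k_h*g\|_\infty\le C .
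$$

*Proof.* Write $\phi_h(t)=\phi(t/h)/h$. Then $k_h*g=(2\phi_h-\phi_h*\phi_h)*g'$, which gives the second bound. Since $\phi$ is even,
$$
\int fg'-\int f\,(k_h*g)=\int(f-\phi_h*f)(g'-\phi_h*g').
$$
By Taylor's theorem and the vanishing moments, the factors are uniformly $O(h^s)$ and $O(h^{s-1})$. For $s=1$, the second estimate only uses that $g'$ is bounded. Both factors are supported in an interval of bounded length. ∎

**Means.** Fix a group $a$ and condition on $\mathcal G=(Z,\sigma,\tau)$, with $I=1$. Given $Z$, the visits with readings inside and outside $B_-\cup B_+$ form independent Poisson processes. The times $\sigma,\tau$ depend only on the first process, while $u$ and $v$ are nonzero only on the second. So the visits entering $S$ and $S^Y$ are still Poisson given $\mathcal G$, with unchanged intensity.

For $F\in\{U,V,\mu_aU,\mu_aV\}$, put $f_F(t)=e^{a\beta}F(Z_t)\mathbf 1_{(\sigma,\tau)}(t)$. For $s\ge1$, products and compositions preserve bounded $C^s$ norms. Each $f_F$ vanishes near $\sigma$ and $\tau$, so it has bounded $C^s(\mathbb R)$ norm. By (1) and the two lemmas,
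$$
\mathbb E[S\mid\mathcal G]=\int f_U\,(k_h*f_V)=e^{2a\beta}\int UV'+O(h^{2s-1})=e^{2a\beta}G+O(h^{2s-1}).
$$
The last step is integration by parts. Since $Y$ and $X$ are conditionally independent, we likewise get
$$
\mathbb E[S^Y\mid\mathcal G]=\frac{e^{2a\beta}}2\int\{\mu_aUV'+U(\mu_aV)'\}+O(h^{2s-1})=e^{2a\beta}\int\mu_aw+O(h^{2s-1}).
$$

**Variances.** For either statistic, the inner integral in (1) is a combination of the functions $k_h*f_F$ with bounded coefficients, because $k_h$ is odd. It is bounded by Lemma 6. The last term of (1) is at most $C\int k_h^2=Ch^{-3}$. The conditional means are bounded, so the unconditional variances are $O(h^{-3})$.

**Conclusion.** The averages $(\bar I_a,\bar S_a,\bar S_a^Y)$ therefore estimate
$$
\Big(p_a,\quad p_ae^{2a\beta}G,\quad p_ae^{2a\beta}\!\int\mu_aw\Big)
$$
with expected absolute error $O(h^{2s-1}+(nh^3)^{-1/2})$. The window has length at most $2L$, since some trajectory crosses it. Hence these targets lie in compact intervals depending only on $L$, the first two inside $(0,\infty)$. We clip the averages to these intervals, which cannot increase their errors. There $(\hat\beta,\hat\Delta)$ is a Lipschitz function of the six averages, and it equals $(\beta,\Delta)$ at the targets. This proves the general bound when $\eta=0$. Substituting $h=n^{-1/(4s+1)}$ gives the stated rate.

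For $\eta>0$, couple the records under $K$ and $\tilde K_a$ so that they share trajectories, visit times and values of $Y$, and each reading differs with probability at most $\eta$. Given a patient's $N$ visit times, the records differ with probability at most $N\eta$. In both records, $|S|$ and $|S^Y|$ are at most $\sum_{i\neq j}|k_h(t_i-t_j)|$. The Mecke formula gives
$$
\mathbb E\Big[N\sum_{i\ne j}|k_h(t_i-t_j)|\Big]\le C\int|k_h|=C/h .
$$
So each average changes by $O(\eta/h)$ in expected absolute value. ∎

## Appendix B. Proof of Theorem 2

We use Le Cam's two-point bound. If two models have parameter values $D$ apart and sample laws within total variation $1/2$, then every estimator has expected error at least $D/4$ in one of them.

Constants below depend only on $s,u,v$. We rescale time to $[-1,2]$, which divides visit rates by 3 and changes Hölder norms by a bounded factor.

### B.1 Construction

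**Measurements.** Put $J=\lceil4s+1\rceil$ and $q=2J+6$. By nondegeneracy, we can choose $x_\pm\in B_\pm$, a point $x_\circ\notin B_-\cup B_+$ where $u=v=0$, and points $x_1,x_2$ with
$$
d_0=u(x_1)v(x_2)-u(x_2)v(x_1)>0 .
$$
Let $\pi(z)=\{z(1-z)\}^q$ on $[0,1]$ and $\chi(z)=z^q/(2+2z^q)$ on $[0,\infty)$, both zero elsewhere. Let $K(\cdot\mid z)$ give $x_-,x_1,x_2,x_+$ the respective probabilities
$$
\chi(-z),\qquad(1-z)\pi(z),\qquad z\pi(z),\qquad\chi(z-1).
$$
The remaining mass, at least $1/2$, goes to $x_\circ$. Assumption 1 holds with window $(0,1)$, and $w=d_0\lambda^2\pi^2/2$.

**Trajectories.** For $\omega\ge1$ and a small fixed $\varepsilon\le1/100$, set
$$
\alpha=\varepsilon\omega^{-s},\qquad b=\alpha\omega\le\varepsilon,\qquad\rho=\omega^{-1/2}.
$$
Let $\xi_0,\xi_1,\xi_2$ be independent, with a fixed smooth density supported in $[-1/100,1/100]$. In group $a$, let
$$
\zeta_t=t+\rho\,\xi_0+t(1-t)(\xi_1+\xi_2t),\qquad Z_t=\zeta_t+(-1)^a\alpha\sin(\omega\zeta_t).
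$$
These trajectories increase, and their $C^s$ norms are bounded uniformly in $\omega$. Let $d(t)$ be the distance from $t$ to $\{0,1\}$. Since $|t(1-t)|\le2d(t)$, every $z$ between $\zeta_t$ and $Z_t$ satisfies
$$
|z-t|\le\tfrac1{10}\max\{d(t),\rho\}. \tag{2}
$$

Write $\langle\cdot\rangle$ for the average over $\theta\in[0,2\pi]$. Put $b_*=\langle\sin\theta\,\sin(b\sin\theta)\rangle$, so that $b/4\le b_*\le b/2$. The function
$$
g_a(\theta)=\cos\big(\theta+(-1)^ab\sin\theta\big)+(-1)^ab_*
$$
is even, bounded and periodic, with mean zero. With $\gamma_a=1-(-1)^a\alpha b_*$, we have
$$
1+\alpha\cos(\omega Z_t)=\gamma_a+\alpha g_a(\omega\zeta_t). \tag{3}
$$

**The two models.** Let $\lambda^\circ(z)=2+\tanh z$. For $\beta$, take $Y\equiv0$ and compare
$$
\lambda_a(z)=\lambda^\circ(z)(1+\alpha\cos\omega z)\qquad\text{with}\qquad\lambda_a(z)=\gamma_a\lambda^\circ(z).
$$
For $\Delta$, take $\lambda_a=\lambda^\circ$ and Bernoulli $Y$, and compare
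$$
\mu_a(z)=(1+\alpha\cos\omega z)/2\qquad\text{with}\qquad\mu_a(z)=\gamma_a/2 .
$$
In each pair, the first model has disparity zero. The second has disparity at least
$$
\alpha b_*\ge\varepsilon^2\omega^{1-2s}/4. \tag{4}
$$

All required $C^s$ norms are bounded, and $G$ is bounded below. Readings $x_-$ on $[-1,-1/2]$ and $x_+$ on $[3/2,2]$ occur at rates bounded below, so the certification probability is bounded below too. All four models thus lie in $\mathcal M_s(L)$ for an $L$ independent of $\omega$. They share $K,P_0,P_1$. For small $\varepsilon$, their visit rates increase on $[-2,3]$, which contains all attained severities.

Fix a pair and a group, and put $\Lambda_x(z)=\lambda^\circ(z)K(\{x\}\mid z)/3$. By (3), in either model, visits with a possible mark $(x,y)$ have intensity
$$
\Lambda_x(Z_t)\{\gamma+\alpha g(\omega\zeta_t)\}. \tag{5}
$$
The constant $\gamma$ may depend on $(a,y)$, but it is the same in both models. The function $g$ is one of $0$, $g_a$, $\pm g_a/2$. The factor in braces lies in $[1/4,2]$.

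### B.2 Removing the edges of the window

Let $E$ consist of the triples $(t,x,y)$, with $y$ a possible value of $Y$, for which either $x=x_\circ$, or both $d(t)\ge\rho$ and $\Lambda_x(t)>0$.

Suppose $x\ne x_\circ$. If $d(t)\ge\rho$, then (2) puts $t$ and $Z_t$ in the same component of $\mathbb R\setminus\{0,1\}$. So $\Lambda_x(t)=0$ implies $\Lambda_x(Z_t)=0$. If $d(t)<\rho$, then $\Lambda_x(Z_t)\le C\rho^q$. Hence
$$
\mathbb P(\text{a record has a visit outside }E)\le C\rho^{q+1}\le C\omega^{-(4s+1)}. \tag{6}
$$

On $E$, let $\nu$ have density $c_0\Lambda_x(t)$ with respect to Lebesgue measure times counting measure. Let $F$ be the density of (5) with respect to $\nu$.

For $x\ne x_\circ$, the function $\Lambda_x$ on its support in $[-2,3]$ is a smooth positive function times powers of $|z|$ and $|1-z|$. The function $\Lambda_{x_\circ}$ is bounded below and has $q-1$ bounded derivatives. By (2), at every point of $E$ and for every $z$ between $\zeta_t$ and $Z_t$,
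$$
c\le\frac{\Lambda_x(z)}{\Lambda_x(t)}\le C,\qquad
\frac{|\Lambda_x^{(l)}(z)|}{\Lambda_x(t)}\le CW\quad(l\le J+3). \tag{7}
$$
Here $W=1$ for $x=x_\circ$ and $W=d(t)^{-(J+3)}\ge1$ otherwise. We fix $c_0$ small enough that $1\le F\le C$. For $x\neq x_\circ$, we have $\Lambda_x(t)\le Cd(t)^q$. By the choice of $q$, the measure $W^2\nu$ therefore has bounded density.

### B.3 Matching moments

Define
$$
\bar F=\gamma\,\frac{\Lambda_x(\zeta_t)+\frac{\alpha^2}{4}\Lambda_x''(\zeta_t)}{c_0\Lambda_x(t)} .
$$
This random function is the same in both models of the pair.

**Lemma 7.** *In each model, for every $k\ge1$,*
$$
\big\|\mathbb E(F-1)^{\otimes k}-\mathbb E(\bar F-1)^{\otimes k}\big\|_{L^2(\nu^k)}\le C^k\omega^{-2s-1/2}.
$$

*Proof.* Expand $\Lambda_x(Z_t)$ to second order about $\zeta_t$, using $\sin^2\theta=(1-\cos2\theta)/2$. By (5) and (7),
$$
F=\bar F+\alpha A+O(\alpha^3W),\qquad A=\sum_{l=0}^2\frac{\Lambda_x^{(l)}(\zeta_t)}{c_0\Lambda_x(t)}\,r_l(\omega\zeta_t),
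$$
where
$$
r_0=g,\qquad r_1(\theta)=(-1)^a\{\gamma+\alpha g(\theta)\}\sin\theta,\qquad r_2(\theta)=-\tfrac{\alpha\gamma}4\cos2\theta .
$$
Each $r_l$ is bounded and periodic with mean zero. For $r_1$, this holds because $g$ is even.

Fix $k$ points of $E$, use subscripts for evaluation at them, and put $\Pi=\prod_iW_i$. Multiplying out gives
$$
\begin{aligned}
\prod_i(F_i-1)-\prod_i(\bar F_i-1)
={}&\alpha\sum_iA_i\prod_{l\ne i}(\bar F_l-1)\\
&+\alpha^2\sum_{i<j}A_iA_j\prod_{l\ne i,j}(\bar F_l-1)+O(C^k\alpha^3\Pi).
\end{aligned} \tag{8}
$$
The two sums consist of $O(k^2)$ terms of the forms
$$
\Psi(\xi)\,r(\omega\zeta_t)\qquad\text{and}\qquad\Psi(\xi)\,r(\omega\zeta_t)\,\tilde r(\omega\zeta_{t'}).
$$
Here $r,\tilde r$ are bounded and periodic with mean zero, and $t,t'$ are the times of the points involved. Each $\zeta_t$ is affine in $\xi$ with bounded coefficients. So by (7), all derivatives of $\Psi$ up to order $J$ are at most $C^k\Pi$.

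A bounded periodic function with mean zero has bounded periodic primitives of every order. Thus, for compactly supported $f$, $\Omega\ne0$ and $l\le J$, integration by parts gives
$$
\Big|\int f(\xi)\,r(\Omega\xi+\theta_0)\,d\xi\Big|\le C\|r\|_\infty|\Omega|^{-l}\|f^{(l)}\|_1 . \tag{9}
$$
We apply this with $f$ equal to $\Psi$ times the density of one coordinate of $\xi$.

*Terms with one oscillating factor.* Use (9) in $\xi_0$, with $\Omega=\omega\rho=\omega^{1/2}$ and $l=J$. The expectation is $O(C^k\Pi\omega^{-J/2})$.

*Terms with two oscillating factors.* The phase difference $\vartheta=\omega(\zeta_{t'}-\zeta_t)$ does not depend on $\xi_0$. Put $\bar r(\vartheta)=\langle r(\theta)\tilde r(\theta+\vartheta)\rangle$. The function $r(\theta)\tilde r(\theta+\vartheta)-\bar r(\vartheta)$ has mean zero in $\theta$. As above, it contributes $O(C^k\Pi\omega^{-J/2})$.

It remains to bound $\mathbb E[\Psi(\xi)\bar r(\vartheta)]$. The function $\bar r$ is also bounded and periodic with mean zero. The phase $\vartheta$ is affine in $(\xi_1,\xi_2)$, with gradient $\omega D=\omega(D_1,D_2)$, where
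$$
D_1=(t'-t)(1-t-t'),\qquad D_2-t'D_1=(t'-t)\,t(1-t).
$$
Use (9) with $l=1$ in the coordinate with the larger gradient. Together with the trivial bound, this gives
$$
|\mathbb E[\Psi\bar r(\vartheta)]|\le C^k\,\Pi\min\{1,(\omega|D|)^{-1}\}.
$$
We claim that $|D|\ge c\min\{|t-t'|,|1-t-t'|\}$. If either quantity is at least $1/4$, this follows from the formula for $D_1$. Otherwise $t\in(1/4,3/4)$, and it follows from the second formula. Consequently,
$$
\iint_{[-1,2]^2}\min\{1,(\omega|D|)^{-2}\}\,dt\,dt'\le C/\omega .
$$

Now take expectations in (8), and then $L^2(\nu^k)$ norms. Since $W^2\nu$ has bounded density, the result is at most
$$
C^k\big(\omega^{-J/2}+\alpha^2\omega^{-1/2}+\alpha^3\big).
$$
Each term in parentheses is at most $\omega^{-2s-1/2}$, because $J\ge4s+1$ and $s\ge1$. ∎

### B.4 Comparing the records

Relative to a Poisson process with intensity $\nu$, one with intensity $F\nu$ has density
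$$
\mathcal L_F=\exp\Big(-\int(F-1)\,d\nu\Big)\prod_iF(o_i).
$$
For deterministic $F$ and $\tilde F$, the Poisson generating functional shows that the inner product of $\mathcal L_F$ and $\mathcal L_{\tilde F}$ is $\exp\int(F-1)(\tilde F-1)\,d\nu$.

Let $F,\tilde F$ now be the random intensities of the two models. The records restricted to $E$ have densities $\mathbb E_\xi\mathcal L_F$ and $\mathbb E_\xi\mathcal L_{\tilde F}$. Expanding the exponential gives
$$
\big\|\mathbb E_\xi\mathcal L_F-\mathbb E_\xi\mathcal L_{\tilde F}\big\|_2^2
=\sum_{k\ge1}\frac1{k!}\big\|\mathbb E(F-1)^{\otimes k}-\mathbb E(\tilde F-1)^{\otimes k}\big\|^2_{L^2(\nu^k)}.
$$
The models share $\bar F$, so Lemma 7 bounds this by $C\omega^{-(4s+1)}$. Since $1\le F\le C$ and $\nu(E)\le C$, we have $\mathcal L_F\ge c$. The $\chi^2$ divergence between restricted records is therefore at most $C\omega^{-(4s+1)}$.

Take $\omega=(Mn)^{1/(4s+1)}$. The restricted samples of $2n$ records have $\chi^2$ divergence at most $e^{2C/M}-1$. By (6), restriction changes either sample with probability at most $2C/M$. For a large constant $M$, the full samples are thus within total variation $1/2$. Le Cam's bound and (4) complete the proof. ∎

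## Appendix C. Proof of Theorem 3

Define
$$
H=\iint\frac{U(z)V(z')}{(z'-z)^2}\,dz\,dz',\qquad
(\kappa,\kappa')=\frac1H\iint\frac{U(z)V(z')}{(z'-z)^3}\,(1,z)\,dz\,dz'.
$$
The functions $U,V$ are bounded, with separated supports in a bounded window. So these constants are finite, and $H,\kappa>0$.

Condition on $\mathcal G=(Z,\sigma,\tau)$ as in Appendix A, with $I=1$. Then $R>0$, and the whole passage through the window occurs during follow-up. In (1), substitute $z=Z_0+Rt$ and $z'=Z_0+Rt'$. We have
$$
\frac{dt\,dt'}{(t'-t)^2}=\frac{dz\,dz'}{(z'-z)^2},\qquad
\frac1{t'-t}=\frac R{z'-z},\qquad
\frac{-t}{t'-t}=\frac{Z_0-z}{z'-z}.
$$
Hence, exactly,
$$
\mathbb E[(T,T^R,T^0)\mid\mathcal G]=I\,e^{2a\beta}H\,\big(1,\ \kappa R,\ \kappa Z_0-\kappa'\big). \tag{10}
$$

The same substitution controls the variance of $T$ in (1). The inner integral is $O(R)$, and it vanishes outside a set of intensity $O(1/R)$. The double integral is $O(R^2)$. Thus $\mathbb E[T^2\mid\mathcal G]\le C(1+R^2)$.

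Every contributing pair has $t_j-t_i\ge\delta/R$ and $0\le t_i\le1$. So $|T^R|$ and $|T^0|$ are at most $RT/\delta$. Since $\mathbb E_aR^4<\infty$, all three statistics have finite variance.

By (10), $\mathbb E_aT/\mathbb E_aI=e^{2a\beta}H$. In case (b), we also have
$$
\mathbb E_aT^R/\mathbb E_aT=\kappa\,\mathbb E_aR>0,\qquad \mathbb E_aT^0/\mathbb E_aT=\kappa\,\mathbb E_aZ_0-\kappa' .
$$
The constants $H,\kappa,\kappa'$ are common to the groups and cancel in the stated estimators. The central limit theorem and the delta method give both parts. ∎

## Appendix D. Proof of Theorem 4

Use the kernel $K$ of Appendix B. On $[0,1]$, its probabilities are polynomials in $z$ of degree at most $2q+1$.

For an integer $m\ge8$, let $\Sigma$ be a sum of $m$ independent uniform variables on $[0,1]$. Put $Z=1/4+\Sigma/(2m)$, and let $\Theta\in[-1/2,1/2)$ be $\Sigma$ modulo 1. The characteristic function of $\Sigma$ vanishes to order $m$ at nonzero multiples of $2\pi$. Thus $\mathbb E[\Sigma^je^{2\pi il\Theta}]=0$ for $0\le j<m$ and integers $l\ne0$. It follows that $\Theta$ is uniform and that
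$$
\mathbb E[Q(Z)\mid\Theta]=\mathbb E\,Q(Z)\quad\text{for every polynomial }Q\text{ of degree less than }m. \tag{11}
$$
This is the polynomial reproduction property of B-splines (Schoenberg, 1946).

On the circle $\mathbb R/\mathbb Z$, take the densities $f_0(\theta)\propto e^{-m|\theta|}$ and $f_1(\theta)=f_0(\theta-1/m)$. Let $P^{(j)}$ be the law of $Z$ reweighted by $f_j(\Theta)$. Under $P^{(j)}$, the phase $\Theta$ has density $f_j$, and the law of $Z$ given $\Theta$ is unchanged. Also $1/e\le dP^{(1)}/dP^{(0)}\le e$.

Fix a smooth 1-periodic function $\ell$ with $|\ell|\le1/2$ and $\ell(\theta)=\theta$ on $[-1/4,1/4]$. Put $\alpha=m^{-s}/2$ and
$$
\lambda(z)=\exp\{\alpha\,\ell(2m(z-1/4))\},
$$
so that $\lambda(Z)=e^{\alpha\ell(\Theta)}$. Let trajectories be constant, let $Y\equiv0$, and let $P_0=P^{(0)}$. Compare the models
$$
\big(P_1=P^{(0)},\ \beta=\alpha/m\big)\qquad\text{and}\qquad\big(P_1=P^{(1)},\ \beta=0\big).
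$$
Both satisfy Assumptions 1 and 3 for an $L$ independent of $m$. Group 0 is identical in the two.

In group 1, couple the phases as $\Theta$ and $\Theta+1/m$. If $|\Theta|\le1/8$, both visit rates equal $e^{\alpha\Theta+\alpha/m}$, so the visit times can be made identical. This fails with probability at most $Ce^{-m/8}$.

The visit rate depends only on the phase, so visit times are independent of $Z$ given the phase. Given the phase and $N$ visit times, the probability of any sequence of readings is therefore the conditional mean of a polynomial in $Z$ of degree at most $(2q+1)N$. By (11), it does not depend on the phase if $(2q+1)N<m$. In that case the readings can be made identical too.

Since $N$ is stochastically dominated by a Poisson variable of mean 2, the two records differ with probability at most $Ce^{-cm}$. Take $m=\lceil M\log n\rceil$ for a large constant $M$. The samples are then within total variation $1/2$, while their values of $\beta$ differ by $m^{-(s+1)}/2$. Le Cam's bound proves the claim for $\beta$.

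For $\Delta$, take $\lambda\equiv1$, $\beta=0$, and Bernoulli $Y$ with $\mu_0(z)=1/2+\alpha\,\ell(2m(z-1/4))$. Compare
$$
\big(P_1=P^{(0)},\ \mu_1=\mu_0+\alpha/m\big)\qquad\text{and}\qquad\big(P_1=P^{(1)},\ \mu_1=\mu_0\big).
$$
Under the same coupling, the conditional means of $Y$ agree when $|\Theta|\le1/8$, and they depend only on the phase. The argument for the readings is unchanged, and the values of $\Delta$ differ by $\alpha/m$. ∎
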